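# Block Schwarz methods for Toeplitz symbols supported on a regular subset of the torus: eigenvalue clusters at the integers and their masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of generalized locally Toeplitz (GLT) sequences describes Schwarz-preconditioned spectra when the symbol is invertible almost everywhere. We ask what happens when the symbol has gaps. We consider $d$-level Toeplitz matrices whose scalar integrable symbol is positive a.e. on a regular compact set $E$, such as a finite union of arcs, polytopes or balls, and zero elsewhere. The number $\nu$ of Peano–Jordan measurable subdomains is fixed and the local solves are exact. We prove that the additive Schwarz spectrum clusters at the integers $0,1,\dots,\nu$, and the multiplicative one at $0$ and $1$. For convex subdomains we find the limit law: the GLT formulas remain valid once each subdomain is enlarged, at each frequency, by an amount determined by the potential theory of $E$. For $d=1$, a finite union of arcs with a gap, and equal blocks, every one of these integers attracts a positive fraction of the block Jacobi spectrum. For convex subdomains we also treat the restricted methods with $\nu=2$ and conjugate gradients with a Gaussian solution. Finally, a subexponentially small shift restores the usual GLT law, and integer clustering can fail if the set where the symbol is positive is arbitrary.

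## 1 Introduction

Additive and multiplicative Schwarz methods extend the block Jacobi and block Gauss–Seidel methods to overlapping blocks. Rifqui, Ratnani and Serra-Capizzano [1] analyzed them for a GLT sequence $\{A_n\}_n$ with symbol $\kappa(x,\theta)$. If $a_i$ is the characteristic function of the $i$-th subdomain, their computation gives the additive and multiplicative preconditioned sequences the symbols

$$\sum_{i=1}^\nu a_i(x)\qquad\text{and}\qquad 1-\prod_{i=1}^\nu\bigl(1-a_i(x)\bigr)=1. \tag{1.1}$$

The nonoverlapping case is due to Garoni and Serra-Capizzano [2]. Multilevel matrices and general subdomains are treated in [3], and the clustering at $1$ is developed in [4].

The passage from the preconditioner $P_n$ to $P_n^{-1}A_n$ uses the GLT inversion rule, which requires $\kappa$ to be invertible a.e. This excludes a classical family of positive definite matrices, namely $T_n(f)$ with $f\ge0$ vanishing on an open set. Examples are the prolate matrix [5, 6] and the covariance matrices of band-limited processes. For these matrices the additive and multiplicative preconditioners are well defined, and the block Jacobi preconditioner still has symbol $f$ [2]. On the gaps, however, the quotient of the symbols is $0/0$. To our knowledge, the spectrum of $P_n^{-1}A_n$ has not been studied in this case.

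Our analysis reduces the problem to orthogonal projections onto spaces of trigonometric polynomials in a weighted $L^2$ space. The local behavior of one such projection is the subject of bulk universality for Christoffel–Darboux kernels; see [7, 8, 9] in one variable and [10, 11] in several. We need the joint behavior of several projections, with weights that are merely positive a.e. and index sets that need not be convex. We obtain it from a compactness argument, which shows that the projections commute asymptotically. For convex index sets we then use a normal derivative of an extremal function, of the kind studied by Bedford and Taylor [12], Baran [13], and Burns, Levenberg, Ma'u and Révész [14].

### Main Contributions

Let $f\in L^1$ be positive a.e. on a compact set $E$ that is regular in the sense of Definition 2.1, and zero elsewhere. Let the $\nu$ subdomains be fixed and Peano–Jordan measurable.

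- In every dimension, all but a vanishing fraction of the additive Schwarz eigenvalues approach $\{0,1,\dots,\nu\}$. The multiplicative ones approach $\{0,1\}$ (Theorem 5.1).
- For convex subdomains $\Omega_i$, the sum and the product in (1.1) still give the limit laws, after $\Omega_i$ is replaced by a larger convex body $\Omega_i(\theta)$. The laws depend on $f$ only through $E$ (Theorem 5.2).
- For $d=1$ and $E$ a finite union of arcs, $\Omega_i(\theta)$ is the interval $\Omega_i$ dilated about its midpoint by the equilibrium density of $E$ at $\theta$. If there is a gap and no subdomain is the whole domain, then a positive fraction of the spectrum tends to $0$, whatever the overlap (Theorem 5.3).
- For two convex subdomains, restriction leaves the mass at $0$ unchanged (Theorem 5.4). For $\nu$ convex subdomains and a Gaussian solution, we find the limiting error of the preconditioned conjugate gradient (PCG) method at every step (Theorem 5.5).
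- Adding $\varepsilon_nI$, with $\varepsilon_n\to0$ subexponentially, restores (1.1) (Theorem 5.6). Without any assumption on $\{f>0\}$, integer clustering can fail even for continuous $f$ (Theorem 5.7).

### Organization of the Work

Section 2 fixes the setting and Section 3 collects the tools. Section 4 studies the projection associated with one subdomain. The main results are proved in Section 5 and evaluated for the prolate matrix in Section 6. Section 7 concludes.

## 2 Block Schwarz preconditioners for symbols with gaps

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with the measure $dm=d\theta/(2\pi)^d$, and let $e_k(\theta)=e^{ik\cdot\theta}$. The degree of a trigonometric polynomial is the largest $|k|_\infty$ occurring in it. Lebesgue measure in $\mathbb R^d$ is denoted by $|\cdot|$, and $\mathbb R^d\times\mathbb T$ carries the measure $dx\,dm$.

For a nonzero $f\in L^1(\mathbb T)$ with $f\ge0$ and Fourier coefficients $f_k$, set

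$$A_n=T_n(f)=[f_{j-k}]_{j,k\in\{1,\dots,n\}^d}.$$

Then $A_n=J_n^*J_n$, where $J_nv=\sqrt f\sum_k v_ke_k\in L^2(\mathbb T)$. Since $J_n$ is injective, $A_n$ is positive definite.

Let $\Omega_0=[0,1]^d=\Omega_1\cup\dots\cup\Omega_\nu$, where the $\Omega_i$ are closed, Peano–Jordan measurable and of positive measure. We take index sets $I_{1,n},\dots,I_{\nu,n}$ with union $I_{0,n}=\{1,\dots,n\}^d$, such that $I_{i,n}$ differs from $\mathbb Z^d\cap n\Omega_i$ in $o(n^d)$ indices. This allows both fixed and proportional overlaps.

Let $R_i$ be the restriction to $I_{i,n}$ and put

$$Q_i=I-R_i^T(R_iA_nR_i^T)^{-1}R_iA_n .$$

- The **block additive Schwarz** preconditioned matrix is $S_n=P_{\mathrm{BAS},n}^{-1}A_n=\sum_{i=1}^\nu(I-Q_i)$. Without overlap this is block Jacobi.
- The **block multiplicative Schwarz** iteration matrix is $G_n=Q_\nu\cdots Q_1$, and $P_{\mathrm{BMS},n}^{-1}A_n=I-G_n$. Without overlap this is block Gauss–Seidel.
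- The **restricted** methods BRAS and BRMS replace each $I-Q_i$ by $D_i(I-Q_i)$. Here the $D_i$ are diagonal $0$–$1$ matrices with sum $I$, and $D_i$ is supported in $I_{i,n}$.

Let $\Pi_{i,n}$ be the orthogonal projection of $L^2(\mathbb T)$ onto $\sqrt f\,\mathrm{span}\{e_k:k\in I_{i,n}\}$, for $i=0,\dots,\nu$. The map $J_n$ is an isometry from the energy norm onto the range of $\Pi_{0,n}$, and

$$J_n(I-Q_i)=\Pi_{i,n}J_n . \tag{2.1}$$

We embed $\mathbb T$ in $\mathbb C^d$ by $z_j=e^{i\theta_j}$. For a compact $E\subset\mathbb T$ of positive measure, the Siciak extremal function $V_E$ is the supremum of the plurisubharmonic (psh) functions $v\le\log^+|z|+O(1)$ with $v\le0$ on $E$. The equilibrium measure $\mu_E$ is the Monge–Ampère measure of its upper regularization, normalized to mass one [15]. For $d=1$ these are the usual Green function and equilibrium measure. We write $\|\cdot\|_E$ for the norm of $L^2(E,m)$. The interior $E^\circ$ and the boundary $\partial E$ are taken in $\mathbb T$.

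**Definition 2.1.** The set $E$ is *regular* if:

1. $V_E$ is continuous;
2. for every $\varepsilon>0$, all polynomials satisfy the Bernstein–Markov inequality $\sup_E|p|\le C_\varepsilon e^{\varepsilon\deg p}\|p\|_E$;
3. $m(\partial E)=\mu_E(\partial E)=0$.

We say that $f$ satisfies **(H)** if $f>0$ a.e. on a regular set $E$ and $f=0$ a.e. outside $E$.

**Remark 2.2.** Finite unions of nondegenerate closed arcs, polytopes or balls are regular. Condition 1 follows from the accessibility criterion [15], and condition 2 from the mass density criterion [16]. Condition 3 holds because $\partial E$ lies in finitely many real-analytic hypersurfaces and is therefore pluripolar.

## 3 Overview of the tools

**Spectral distribution and clustering.** Let $X_n$ have size $n^d$, and let $\phi$ be measurable on a set $\Lambda$ of measure one. We write $\{X_n\}_n\sim_\lambda\phi$ if

$$n^{-d}\sum_jF(\lambda_j(X_n))\to\int_\Lambda F(\phi)\qquad\text{for all }F\in C_c(\mathbb C).$$

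The sequence is *clustered* at a set if, for every $\varepsilon>0$, only $o(n^d)$ eigenvalues lie at distance more than $\varepsilon$ from that set.

**Polynomial inequalities.** For bounded $W\subset\mathbb R^d$, let $\mathcal P_n(W)=\mathrm{span}\{e_k:k\in\mathbb Z^d\cap nW\}$. Let $F_n(W)$ be the orthogonal projection of $L^2(\mathbb T)$ onto this space. For regular $E$, put

$$B_n(\theta)=\sup\{|p(\theta)|^2:\ p\in\mathcal P_n(W),\ \|p\|_E\le1\}.$$

Equivalently, $B_n=\sum_l|p_l|^2$ for any basis $(p_l)$ orthonormal in $L^2(E)$. We use four facts.

**P1.** For every $\varepsilon>0$, trigonometric polynomials satisfy
$$|p(\theta)|\le C_\varepsilon e^{(\varepsilon+2dV_E(\theta))\deg p}\|p\|_E\qquad\text{on }\mathbb T .$$
Indeed, a monomial multiple of $p$ is a polynomial of total degree at most $2d\deg p$. Now apply condition 2 and the definition of $V_E$.

**P2.** For every $\eta>0$ there is a compact $K\subset E^\circ$ such that $n^{-d}\int_{E\setminus K}B_n\,dm\le\eta^2$ for large $n$.

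To see this, let $B^{(r)}$ be the analogue of $B_n$ for the polynomials of total degree at most $r$. Berman, Boucksom and Witt Nyström [17, Theorem B] proved that, under the Bernstein–Markov inequality, $\binom{r+d}{d}^{-1}B^{(r)}1_E\,dm\to\mu_E$ weakly. The claim follows because $B_n\le B^{(Cn)}$ on $\mathbb T$ for some integer $C$, and $\mu_E(\partial E)=0$.

**P3.** Let $K\subset O\subset\mathbb T$, with $K$ compact and $O$ open. There is $c>0$ with the following property. For each $\delta>0$ and all large $n$, some trigonometric polynomial $\chi_n$ of degree at most $\delta n$ satisfies

$$0\le\chi_n\le1,\qquad 1-\chi_n\le e^{-c\delta n}\ \text{on }K,\qquad \chi_n\le e^{-c\delta n}\ \text{outside }O .$$

It suffices to convolve the characteristic function of a small neighborhood of $K$ with the normalized kernel $\prod_j\cos^{2\lfloor\delta n\rfloor}(\theta_j/2)$.

**P4.** If moreover $\overline O\subset E^\circ$, then $\chi_n^2B_n\le C_0^2n^d$ on $E$ for large $n$, with $C_0$ independent of $\delta$.

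On $E\setminus O$ this follows from P1 and P3, since $V_E=0$ on $E$. On $\overline O$ it follows by applying, in each variable, the one-dimensional bound
$$|p(0)|^2\le C_r(1+\deg p)\int_{-r}^r|p|^2 .$$
This bound holds because the even part of $p$ is a polynomial of degree at most $2\deg p$ in $\sin(\theta/2)/\sin(r/2)$, and the orthonormal Legendre polynomials are uniformly bounded at $0$.

**Symbols on an unbounded phase space.** We need symbols whose variable $x$ ranges over all of $\mathbb R^d$. For a Hilbert–Schmidt operator $X$ on $L^2(\mathbb T)$, set $\|X\|_n=n^{-d/2}\|X\|_{\mathrm{HS}}$. Define the rescaled Kohn–Nirenberg symbol

$$\sigma_n[X](x,\theta)=e_{-k}(\theta)\,(Xe_k)(\theta),\qquad k=\lfloor nx\rfloor .$$

Its norm in $L^2(\mathbb R^d\times\mathbb T)$ equals $\|X\|_n$. We say that $\{X_n\}_n$ *has symbol* $\sigma$ if $\sigma_n[X_n]\to\sigma$ in $L^2$. For example, $F_n(W)$ has symbol $1_W(x)$ when $W$ is Peano–Jordan measurable.

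Let $M_j$ denote multiplication by $e_j$, and let $U_tg=g(\cdot+t)$. Part (iii) below is a mean-square analogue of the commutator criterion of Beals [18].

**Lemma 3.1.**

(i) *If $X_n$ and $Y_n$ have symbols $\sigma$ and $\tau$, then $n^{-d}\operatorname{tr}(Y_n^*X_n)\to\int\sigma\bar\tau$.*

(ii) *If in addition $\|X_n\|\le L$ in operator norm, then $|\sigma|\le L$ a.e. and $X_nY_n$ has symbol $\sigma\tau$.*

(iii) *Let $X_n$ be any sequence with $\|X_n\|_n$ bounded. Suppose that for each $\eta>0$ there are $\delta,R>0$ such that, for all large $n$, all $|j|_\infty\le\delta n$ and all $|t|\le\delta$,*
$$\|[X_n,M_j]\|_n\le\eta,\qquad\|[X_n,U_t]\|_n\le\eta,\qquad\|X_n(I-F_n([-R,R]^d))\|_n\le\eta .$$
*Then every subsequence has a further subsequence that has a symbol.*

*Proof.* Part (i) follows by polarization.

For (ii), let $\tau'=\sum_jb_j(x)e_j(\theta)$ be a finite sum with $b_j\in C_c(\mathbb R^d)$. The operators $Y_n'e_k=\sum_jb_j(k/n)e_{k+j}$ have symbol $\tau'$, and

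$$\sigma_n[X_nY_n'](x,\theta)=\sum_jb_j(\lfloor nx\rfloor/n)\,e_j(\theta)\,\sigma_n[X_n](x+j/n,\theta)\longrightarrow\sigma\tau'\quad\text{in }L^2 .$$

Hence $\|\sigma\tau'\|_2\le L\|\tau'\|_2$. Such $\tau'$ are dense in $L^2$, so $|\sigma|\le L$. The estimate $\|X_n(Y_n-Y_n')\|_n\le L\|\tau-\tau'\|_2+o(1)$ now gives the product rule.

For (iii), conjugating $X$ by $M_j$ translates $\sigma_n[X]$ by $j/n$ in $x$, and conjugating by $U_t$ translates it by $t$ in $\theta$. The function $\sigma_n[X]$ is constant in $x$ on the grid cells. Its squared $L^2$ increment under any shift $a\in\mathbb R^d$ is therefore a convex combination of those under shifts $j/n$ with $|j|_\infty\le n|a|_\infty+1$. The third bound controls the region $|x|_\infty>R+1$. The Kolmogorov–Riesz compactness theorem applies. ∎

## 4 Symbols of the subdomain projections

Let $W$ be bounded and Peano–Jordan measurable. Denote by $\Pi_n^f(W)$ the orthogonal projection onto $\sqrt f\,\mathcal P_n(W)$. Its rank is $\#(\mathbb Z^d\cap nW)$ for every nonzero weight $f$.

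Put $W^\delta=W+[-\delta,\delta]^d$. Counting lattice points gives
$$\|\Pi_n^f(W^\delta)-\Pi_n^f(W)\|_n\le b(\delta)+o(1),$$
where $b(\delta)\to0$ as $\delta\to0$. Consequently, if $\|X_n\|\le1$ and the range of $Z_n$ lies in $\sqrt f\,\mathcal P_n(W^\delta)$, then

$$\|(I-\Pi_n^f(W))X_n\|_n\le\|X_n-Z_n\|_n+b(\delta)+o(1). \tag{4.1}$$

The $o(1)$ does not depend on $f$, $X_n$ or $Z_n$. Dimension counts of this kind appear in Simon's work on Christoffel–Darboux kernels [19]. We also use that orthogonal projections of equal finite rank satisfy

$$\|\Pi-\Pi'\|_n=\sqrt2\,\|(I-\Pi')\Pi\|_n . \tag{4.2}$$

**Lemma 4.1.** *Assume (H), and let $\Pi_n=\Pi_n^{1_E}(W)$.*

(a) *$\|\Pi_n^f(W)-\Pi_n\|_n\to0$.*

(b) *Every subsequence of $\{\Pi_n\}_n$ has a further subsequence with symbol $1_\Lambda$, for some set $\Lambda\subset\mathbb R^d\times E$ of measure $|W|$.*

*Proof.* Fix $\eta>0$. Take $K$ from P2, an open set $O\supset K$ with $\overline O\subset E^\circ$, and $\chi_n$ from P3. A multiplication operator $g$ satisfies $\|g\Pi_n\|_n^2=n^{-d}\int_E|g|^2B_n\,dm$. Thus, for every $\delta>0$,

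$$\|(1-\chi_n)\Pi_n\|_n\le\eta+o(1). \tag{4.3}$$

(a) The functions $q\sqrt f$, with $q$ a trigonometric polynomial, are dense in $L^2(E)$. Indeed, if $g$ is orthogonal to all of them, then $g\sqrt f\in L^1$ has vanishing Fourier coefficients. Choose $q$ with $C_0\|1-q\sqrt f\|_E\le\eta$.

For large $n$, the range of $Z_n=\sqrt f\,q\chi_n\Pi_n$ lies in $\sqrt f\,\mathcal P_n(W^{2\delta})$. By P4 and (4.3), $\|\Pi_n-Z_n\|_n\le2\eta+o(1)$. Now (4.1) and (4.2) give
$$\limsup_n\|\Pi_n^f(W)-\Pi_n\|_n\le\sqrt2\,(2\eta+b(2\delta)).$$
Since $\eta$ and $\delta$ are arbitrary, (a) follows.

(b) We check the hypotheses of Lemma 3.1(iii). By (4.2), $\|[\Pi_n,U]\|_n=\sqrt2\|(I-\Pi_n)U\Pi_n\|_n$ for every unitary $U$.

*Modulations.* If $|j|_\infty\le\delta n$, then (4.1) with $X_n=Z_n=M_j\Pi_n$ gives $\|[\Pi_n,M_j]\|_n\le\sqrt2\,b(\delta)+o(1)$.

*Translations.* Define $Z_n(1_Ep)=1_EU_t(\chi_np)$ for $p\in\mathcal P_n(W)$, and $Z_n=0$ on $\ker\Pi_n$. The range of $Z_n$ lies in $1_E\mathcal P_n(W^\delta)$. The operator $U_t\chi_n\Pi_n-Z_n$ maps $1_Ep$ to

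$$\bigl(1_E(\theta+t)-1_E(\theta)\bigr)\,(\chi_np)(\theta+t).$$

This vanishes unless $\theta+t$ is within distance $|t|$ of $\partial E$. By P1 and the continuity of $V_E$, there is $t_0>0$ such that the $t_0$-neighborhood of $\partial E$ misses $O$, and $|p|\le Ce^{c\delta n/2}\|p\|_E$ on it. Hence $\|U_t\chi_n\Pi_n-Z_n\|\le Ce^{-c\delta n/2}$ for $|t|\le t_0$, and this operator has rank $O(n^d)$. By (4.1) and (4.3),
$$\|[\Pi_n,U_t]\|_n\le\sqrt2\,(\eta+b(\delta))+o(1)\qquad\text{uniformly for }|t|\le t_0 .$$

*Tails.* By P1, $|p|\le Ce^{C'n}\|p\|_E$ on all of $\mathbb T$. This time take $\delta$ so large that $c\delta>C'$. Then $1_E\chi_np$ is exponentially close to $\chi_np$, whose degree is at most $Rn$ for a fixed $R$. By (4.3), $\|(I-F_n([-R,R]^d))\Pi_n\|_n\le\eta+o(1)$. The adjoint has the same norm.

Subsequential symbols $\sigma$ therefore exist. Since $\Pi_n^2=\Pi_n$, Lemma 3.1(ii) gives $\sigma^2=\sigma$, so $\sigma=1_\Lambda$. The symbol vanishes for $\theta\notin E$, and $\|\sigma\|_2^2=\lim n^{-d}\operatorname{rank}\Pi_n=|W|$. ∎

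We now identify $\Lambda$ when $W$ is a convex body, with support function $h_W(y)=\max_{x\in W}x\cdot y$. Write the points of $\mathbb C^d/2\pi\mathbb Z^d$ as $\zeta=\theta-iy$, so that $|e_k(\zeta)|=e^{k\cdot y}$. The extremal function associated with $W$ (compare [20]) is

$$u_W(\zeta)=\sup\{v(\zeta):\ v\text{ psh},\ \ v\le h_W(y)+O(1),\ \ v\le0\text{ on }E\}.$$

We call these $v$ *competitors*. The definition gives $u_{a+sW}=a\cdot y+su_W$ for $s>0$, and shows that $u_W$ increases with $W$. It also gives

$$|p(\zeta)|\le e^{nu_W(\zeta)}\sup_E|p|,\qquad p\in\mathcal P_n(W). \tag{4.4}$$

**Lemma 4.2.** *Let $E$ be regular and let $W$ be a convex body. For each $\theta\in E^\circ$ there is a convex body $W(\theta)\supset W$, depending continuously on $\theta$, such that*

$$u_W(\theta'-iy)=h_{W(\theta)}(y)+o(|y|)\qquad\text{as }(\theta',y)\to(\theta,0). \tag{4.5}$$

*Moreover, $\int_{E^\circ}|W(\theta)|\,dm\le|W|$.*

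*Proof.* After a translation we may assume that $0$ is interior to $W$, so that $h_W$ is comparable to $|y|$. Write $u=u_W$.

*Step 1: continuity.* Since $h_W(y)$ is a competitor, $u\ge h_W$ and $u=0$ on $E$.

Let $W\subset a+R\Sigma$, with $\Sigma$ the standard simplex. For a competitor $v$, the function $(v-a\cdot y)/R$ of $z=e^{i\zeta}$ is at most $\log^+|z|+O(1)$. It extends to a psh function on $\mathbb C^d$, and so $v\le a\cdot y+RV_E$. Also, $\max_\theta v(\theta-iy)$ is convex in $y$ and at most $h_W+O(1)$. It is therefore at most $\max_{\mathbb T}v+h_W(y)$.

These two bounds show that the upper regularization of $u$ is a competitor. Thus $u$ is psh and $h_W\le u\le h_W+C$. Given $\varepsilon>0$, the function $u(\cdot+\tau)-\varepsilon$ is a competitor for all small $\tau\in\mathbb C^d$. Hence $u$ is uniformly continuous.

*Step 2: a linear bound.* Fix $\theta_0\in E^\circ$. Let $\Delta_r$ be the closed cube with center $\theta_0$ and half-side $r$, where $r<1$ and $\Delta_{3r}\subset E^\circ$. For $\theta\in\Delta_{2r}$ and a real unit vector $y$, the function $s\mapsto u(\theta+sy)$ is subharmonic and uniformly bounded in the disk $|s|\le r$. It vanishes on the real diameter. Comparison with the harmonic measure of the semicircle in a half-disk gives

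$$0\le u(\theta-iy)\le C|y|,\qquad\theta\in\Delta_{2r},\ |y|\le r . \tag{4.6}$$

*Step 3: dependence on $\theta$.* Let $\varphi$ be a smooth function on the circle with $-1\le\varphi\le0$, equal to $0$ on $[-r,r]$ and to $-1$ outside $(-2r,2r)$. Let $\Phi(s,t)$, $t\ge0$, be its bounded harmonic extension, and let $L=\sup|\partial_t\Phi|$. Then $w_1(s-it)=\Phi(s,|t|)+L|t|$ is subharmonic and lies between $\varphi(s)$ and $L|t|$.

The psh function $w(\zeta)=\sum_jw_1(\zeta_j-\theta_{0,j})$ therefore satisfies:

- $w\le C_1h_W$ everywhere;
- $w\ge0$ when $\operatorname{Re}\zeta\in\Delta_r$;
- $w\le-1$ on $\mathbb T\setminus\Delta_{2r}$.

Given $\varepsilon>0$, choose $\tau_0\le r$ such that $u(\cdot+\tau)\le\varepsilon$ on $E$ for real $|\tau|\le\tau_0$. Since $u(\cdot+\tau)=0$ on $\Delta_{2r}$, the function $(u(\cdot+\tau)+\varepsilon w)/(1+C_1\varepsilon)$ is a competitor. Hence $u(\zeta+\tau)\le(1+C_1\varepsilon)u(\zeta)$ when $\operatorname{Re}\zeta\in\Delta_r$. Together with (4.6), this yields

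$$|u(\theta-iy)-u(\theta'-iy)|\le C_2\varepsilon|y|\qquad(\theta,\theta'\in\Delta_r,\ |\theta-\theta'|\le\tau_0,\ |y|\le r), \tag{4.7}$$

with $C_2$ independent of $\varepsilon$.

*Step 4: the expansion.* Let $\tilde u$ be the convolution of $u$, in $\theta$ only, with a smooth probability density supported in $|\tau|\le\tau_0$. This function is continuous and psh, so $D_\theta^2\tilde u+D_y^2\tilde u\ge0$ in the sense of distributions. Its Hessian $D^2_\theta\tilde u$ is locally bounded. Hence $\tilde u(\theta_0-iy)+C_\varepsilon|y|^2$ is convex near $y=0$, where it vanishes.

It follows that $\tilde u(\theta_0-iy)=h_\varepsilon(y)+o(|y|)$ with $h_\varepsilon$ sublinear. By (4.7),
$$|u(\theta_0-iy)-h_\varepsilon(y)|\le C_2\varepsilon|y|+o(|y|).$$
So, as $\varepsilon\to0$, the $h_\varepsilon$ converge uniformly on the unit sphere to a sublinear function that is at least $h_W$. We define $W(\theta_0)$ as the convex body with this support function. Both (4.5) and the continuity in $\theta$ now follow from (4.7).

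*Step 5: the volume.* Normalize the complex Monge–Ampère operator so that $\mathrm{MA}(g)=\det D^2g\;dy\,dm$ for smooth convex $g(y)$. This operator is weakly continuous under locally uniform convergence of continuous psh functions [15]. In particular, $\mathrm{MA}(h_{W'})=|W'|\,\delta_0(dy)\,dm$ for every convex body $W'$.

For $\varepsilon,L>0$, the function $\max\{u,(1+\varepsilon)h_W-L\}$ equals $u$ where $\varepsilon h_W<L$. It equals $(1+\varepsilon)h_W-L$ outside a compact set, so by Stokes' theorem its total mass is $(1+\varepsilon)^d|W|$. Letting $L\to\infty$ and then $\varepsilon\to0$, we see that $\mathrm{MA}(u)$ has mass at most $|W|$.

Let $\mathbb B$ be the open unit ball of $\mathbb C^d$, and let $v_d=|\mathbb B\cap\mathbb R^d|/(2\pi)^d$. By (4.5), $u(\theta+t\zeta)/t\to h_{W(\theta)}(y)$ locally uniformly as $t\downarrow0$. Hence

$$\liminf_{t\downarrow0}t^{-d}\,\mathrm{MA}(u)(\theta+t\mathbb B)\ge v_d|W(\theta)|,\qquad\theta\in E^\circ .$$

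By Fubini's theorem, $\int_{\mathbb T}\mathrm{MA}(u)(\theta+t\mathbb B)\,dm\le v_dt^d|W|$. Fatou's lemma completes the proof. ∎

The next lemma is a mean-square form of bulk universality. For $d=1$ and continuous positive weights it corresponds to the known sine kernel limit [7, 9].

**Lemma 4.3.** *Assume (H), and let $W$ be a convex body. Then $\Pi_n^f(W)$ has symbol $1_{\Lambda(W)}$, where*
$$\Lambda(W)=\{(x,\theta):\ \theta\in E^\circ,\ x\in W(\theta)\}.$$

*Proof.* By Lemma 4.1, it suffices to show that every subsequential symbol $1_\Lambda$ of $\Pi_n$ equals $1_{\Lambda(W)}$. The set $\Lambda$ has measure $|W|$, and $\Lambda(W)$ has measure at most $|W|$. So we only need $\Lambda\subset\Lambda(W)$ up to a null set.

Let $\theta_0\in E^\circ$ and $x_0\notin W(\theta_0)$. Choose a unit vector $y$ with $x_0\cdot y>h_{W(\theta_0)}(y)$. If $a$ is interior to $W$, then $W^\delta\subset a+(1+C\delta)(W-a)$. By this inclusion and (4.5), there are $\delta,\gamma,t_0>0$, a ball $\mathcal B$ about $x_0$ and a closed cube $\Delta\subset E^\circ$ about $\theta_0$ such that

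$$u_{W^\delta}(\theta-ity)\le t(x\cdot y-\gamma),\qquad x\in\mathcal B,\ \theta\in\Delta,\ 0\le t\le t_0 .$$

Take $\chi_n$ as in P3 and P4, with $K=\Delta$. Let $p\in\mathcal P_n(W)$ with $\|p\|_E=1$, let $k\in\mathbb Z^d\cap n\mathcal B$, and put $g=\chi_np\,e_{-k}$. By P4 and (4.4),

$$|g(\theta-ity)|\le Cn^{d/2}e^{-\gamma nt},\qquad\theta\in\Delta,\ 0\le t\le t_0 .$$

For a smooth $\psi$ supported in $\Delta$, set $D=y\cdot\nabla$ and

$$H(t)=\int\sum_{l=0}^d\frac{(-it)^l}{l!}D^l\psi(\theta)\;g(\theta-ity)\,dm .$$

After an integration by parts the derivative telescopes:
$$H'(t)=i\,\frac{(-it)^d}{d!}\int D^{d+1}\psi(\theta)\,g(\theta-ity)\,dm .$$
Therefore
$$|H(0)|\le|H(t_0)|+Cn^{d/2}\int_0^\infty t^de^{-\gamma nt}\,dt=O(n^{-d/2-1}).$$

Since $1-\chi_n$ is exponentially small on $\Delta$, the $k$-th Fourier coefficient of $\psi p$ is $O(n^{-d/2-1})$, uniformly in $p$ and $k$. Summing the squares over $k$ gives $\|F_n(\mathcal B)\psi\Pi_n\|=O(1/n)$, so these operators have symbol $0$.

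On the other hand, $\sigma_n[\psi\Pi_n]=\psi\,\sigma_n[\Pi_n]$. By Lemma 3.1(ii), the same operators have symbol $1_{\mathcal B}(x)\psi(\theta)1_\Lambda$. Thus $\Lambda$ meets a neighborhood of $(x_0,\theta_0)$ in a null set. Countably many such neighborhoods cover $(\mathbb R^d\times E^\circ)\setminus\Lambda(W)$, and $m(\partial E)=0$. ∎

## 5 Spectral distribution of the preconditioned matrix-sequences

Throughout this section the subdomains are as in Section 2. The first result needs no convexity.

**Theorem 5.1.** *Assume (H). Then $\{P_{\mathrm{BAS},n}^{-1}A_n\}_n$ is clustered at $\{0,1,\dots,\nu\}$, and $\{P_{\mathrm{BMS},n}^{-1}A_n\}_n$ is clustered at $\{0,1\}$.*

*Proof.* Each of $\Pi_{i,n}$ and $\Pi_n^f(\Omega_i)$ exceeds the projection associated with their common indices by a projection of rank $o(n^d)$. Hence $\|\Pi_{i,n}-\Pi_n^f(\Omega_i)\|_n\to0$.

By Lemma 4.1, every subsequence has a further subsequence along which $\Pi_{i,n}$ has symbol $1_{\Lambda_i}$ for $i=0,\dots,\nu$. The set $\Lambda_0$ has measure one. Since $\Pi_{0,n}\Pi_{i,n}=\Pi_{i,n}$, we have $\Lambda_i\subset\Lambda_0$ up to null sets. Put $N=\sum_{i=1}^\nu1_{\Lambda_i}$.

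By (2.1), $S_n$ is similar to the restriction of $\widehat S_n=\sum_{i\ge1}\Pi_{i,n}$ to the range of $\Pi_{0,n}$. Its eigenvalues thus lie in $[0,\nu]$. By Lemma 3.1,

$$n^{-d}\operatorname{tr}S_n^r=n^{-d}\operatorname{tr}(\Pi_{0,n}\widehat S_n^{\,r}\Pi_{0,n})\to\int_{\Lambda_0}N^r,\qquad r=0,1,2,\dots$$

Hence $\{S_n\}\sim_\lambda N$ on $\Lambda_0$ along the subsequence, and $N$ takes its values in $\{0,\dots,\nu\}$.

Likewise, $G_n$ is similar to the restriction of the contraction
$$\widehat G_n=(I-\Pi_{\nu,n})\cdots(I-\Pi_{1,n})\Pi_{0,n},$$
whose symbol is the characteristic function of $\Lambda_0\cap\{N=0\}$. Thus $\widehat G_n^2-\widehat G_n$ has symbol $0$. Schur's inequality gives

$$\sum_j|\lambda_j(G_n)^2-\lambda_j(G_n)|^2\le\|\widehat G_n^2-\widehat G_n\|_{\mathrm{HS}}^2=o(n^d),$$

so $G_n$ is clustered at $\{0,1\}$. Since $|\lambda_j(G_n)|\le1$, the fraction of eigenvalues near $1$ has the same limit as $n^{-d}\operatorname{tr}G_n$. This limit is the measure of $\Lambda_0\cap\{N=0\}$.

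The initial subsequence was arbitrary, so both clustering statements hold for the full sequence. ∎

**Theorem 5.2.** *Assume (H), and let the $\Omega_i$ be convex. With $\Omega_i(\theta)$ as in Lemma 4.2, define on $\Lambda(\Omega_0)$, which has measure one,*
$$\tilde a_i(x,\theta)=1_{\Omega_i(\theta)}(x),\qquad N=\sum_{i=1}^\nu\tilde a_i .$$
*Then*

$$\{P_{\mathrm{BAS},n}^{-1}A_n\}_n\sim_\lambda\sum_{i=1}^\nu\tilde a_i,\qquad\{P_{\mathrm{BMS},n}^{-1}A_n\}_n\sim_\lambda1-\prod_{i=1}^\nu(1-\tilde a_i).$$

*Equivalently, let $\omega_k$ be the measure of $\Lambda(\Omega_0)\cap\{N=k\}$. The two limit laws are $\sum_{k=0}^\nu\omega_k\delta_k$ and $\omega_0\delta_0+(1-\omega_0)\delta_1$. They depend on $f$ only through $E$.*

*Proof.* By Lemma 4.3, the preceding proof applies to the full sequence, with $\Lambda_i=\Lambda(\Omega_i)$. ∎

For $E=\mathbb T$ we have $u_W=h_W$ and $W(\theta)=W$, so we recover (1.1). With gaps, two new effects can occur. Disjoint subdomains may overlap once they are enlarged, which produces the eigenvalues $2,\dots,\nu$. The enlarged subdomains may also fail to cover the enlarged domain, which produces the eigenvalue $0$. In one dimension both effects are explicit.

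**Theorem 5.3.** *Let $d=1$, and let $f$ satisfy (H) with $E\ne\mathbb T$ a finite union of nondegenerate closed arcs. Let $\rho=d\mu_E/dm$, and let $\Omega_i=[\alpha_i,\beta_i]$ have length $\ell_i$. Then*

$$\Omega_i(\theta)=\Bigl[\alpha_i-\tfrac12\ell_i(\rho(\theta)-1),\ \beta_i+\tfrac12\ell_i(\rho(\theta)-1)\Bigr], \tag{5.1}$$

$$\omega_0\ge\Bigl(1-\max_{1\le i\le\nu}\ell_i\Bigr)\bigl(1-m(E)\bigr). \tag{5.2}$$

*Suppose further that $\Omega_i=[(i-1)/\nu,\,i/\nu]$ with $\nu\ge2$, and put $\Gamma(t)=\int_E(\rho-t)_+\,dm$. Then $\omega_0=(1-1/\nu)(1-m(E))$ and*

$$\omega_k+\dots+\omega_\nu=\frac{(\nu-k+1)\,\Gamma(k-1)-(\nu-k)\,\Gamma(k)}{\nu},\qquad k=1,\dots,\nu . \tag{5.3}$$

*In this case all of $\omega_0,\dots,\omega_\nu$ are positive.*

*Proof.* It is classical that $\mu_E$ is absolutely continuous, and that $\rho$ is continuous in $E^\circ$ and tends to infinity at the endpoints of the arcs [21]. We have
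$$u_{[0,1]}(\theta-iy)=V_E(e^{i\theta+y})=\int\log|e^{i\theta+y}-w|\,d\mu_E(w)-\log\operatorname{cap}E .$$
After subtracting $y/2$, this function is even in $y$. For $y>0$ its derivative is then half the Poisson integral of $\mu_E$ at $e^{i\theta-y}$, which tends to $\rho(\theta)/2$ as $y\downarrow0$. Hence
$$u_{[0,1]}(\theta-iy)=\tfrac12y+\tfrac12\rho(\theta)|y|+o(|y|).$$
Since $u_{\Omega_i}=\alpha_iy+\ell_iu_{[0,1]}$, formula (5.1) follows. Lemma 4.2 also shows that $\rho\ge1$.

The interval $\Omega_0(\theta)$ has length $\rho$, while $\bigcup_{i\ge1}\Omega_i(\theta)$ has length at most $1+(\rho-1)\max\ell_i$. Integrating the difference and using $\int_E(\rho-1)\,dm=1-m(E)$ gives (5.2).

For equal blocks, measure lengths in units of $1/\nu$. The $\Omega_i(\theta)$ then have length $\rho$, and consecutive centers are at distance $1$. The set $\{x:N(x,\theta)\ge k\}$ is the union of the $\nu-k+1$ intersections of $k$ consecutive intervals. These intersections are unit translates of an interval of length $(\rho-k+1)_+$. Their union has length
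$$(\nu-k+1)(\rho-k+1)_+-(\nu-k)(\rho-k)_+ ,$$
which proves (5.3). The value of $\omega_0$ follows from $\Gamma(0)=1$ and $\Gamma(1)=1-m(E)$.

Finally, $\rho>\nu-1$ on a set of positive measure. For such $\theta$, the function $N(\cdot,\theta)$ takes each of the values $1,\dots,\nu$ on a nondegenerate interval. ∎

Since $\omega_\nu>0$, the spectral radius of the block Jacobi iteration matrix with equal blocks tends to $\nu-1$. This is the upper bound valid for all positive definite matrices, and it is attained in the limit however small the gap is.

For invertible symbols, restriction removes the cluster at $2$ caused by the overlap [1, 4]. For two subdomains, it does not remove the clusters caused by a gap.

**Theorem 5.4.** *Under the hypotheses of Theorem 5.2, let $\nu=2$. Then the limit law of $P_{\mathrm{BRAS},n}^{-1}A_n$ is*
$$\omega_0\delta_0+(1-2\omega_0)\delta_1+\omega_0\delta_2 ,$$
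*and $P_{\mathrm{BRMS},n}^{-1}A_n$ has the same eigenvalues as $P_{\mathrm{BMS},n}^{-1}A_n$.*

*Proof.* We use the algebraic form of the relation between restricted and classical Schwarz iterations [22]. Since $Q_iD_i=0$, we have $Q_1D_2=Q_1$ and $Q_2D_1=Q_2$. The BRAS iteration matrix is $D_1Q_1+D_2Q_2$. Its nonzero eigenvalues, with multiplicities, are those of

$$\begin{bmatrix}Q_1\\Q_2\end{bmatrix}\begin{bmatrix}D_1&D_2\end{bmatrix}=\begin{bmatrix}0&Q_1\\Q_2&0\end{bmatrix}.$$

They are the numbers $\pm\sqrt\lambda$, where $\lambda$ runs over the nonzero eigenvalues of $G_n=Q_2Q_1$. Theorem 5.2 gives the first claim.

The BRMS iteration matrix is $(D_1+D_2Q_2)(D_2+D_1Q_1)=(D_1+D_2Q_2)Q_1$. It has the same eigenvalues as $Q_1(D_1+D_2Q_2)=Q_1Q_2$, and hence as $G_n$. ∎

The masses $\omega_k$ count eigenvalues. The convergence of PCG depends also on how the energy of the solution is shared among the clusters.

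**Theorem 5.5.** *Under the hypotheses of Theorem 5.2, let the exact solution $v$ of $A_nv=b$ be a standard Gaussian vector. Let $v^{(j)}$ be the $j$-th PCG iterate with preconditioner $P_{\mathrm{BAS},n}$, computed in exact arithmetic from $v^{(0)}=0$. Put*
$$\omega_k^f=\frac{1}{\int f\,dm}\int_{\Omega_0\times E^\circ}1_{\{N=k\}}\,f(\theta)\,dx\,dm .$$
*Then, for each fixed $j$, in probability,*

$$\frac{\|v-v^{(j)}\|_{A_n}^2}{\|v\|_{A_n}^2}\longrightarrow\min_{\deg q\le j,\ q(0)=1}\ \sum_{k=1}^\nu\omega_k^f\,|q(k)|^2 .$$

*The limit is zero if and only if $j\ge s$, where $s=\#\{k:\omega_k^f>0\}\le\nu$. Moreover, $\|G_nv\|_{A_n}/\|v\|_{A_n}\to0$ in probability.*

*Proof.* Regard $J_n$ as the operator on $L^2(\mathbb T)$ that maps $e_k$ to $\sqrt f\,e_k$ for $k\in I_{0,n}$, and to $0$ otherwise. It has symbol $1_{\Omega_0}(x)\sqrt{f(\theta)}$. By (2.1) and Lemma 3.1,

$$n^{-d}\,\mathbb E[v^*A_nS_n^rv]=n^{-d}\operatorname{tr}(J_n^*\widehat S_n^{\,r}J_n)\to\int_{\Omega_0\times E^\circ}N^rf .$$

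The variance of $v^*A_nS_n^rv$ is at most
$$2\|J_n^*\widehat S_n^{\,r}J_n\|_{\mathrm{HS}}^2\le2\nu^{2r}\|A_n\|\operatorname{tr}A_n=o(n^{2d}).$$
Here $\|A_n\|=o(n^d)$, as one sees by splitting $f$ into a bounded part and a part of small $L^1$ norm.

Let $\pi_n$ be the normalized spectral measure of $S_n$ at $v$, in the energy inner product. We have shown that its moments converge in probability to those of $\sum_k\omega_k^f\delta_k$. Since $\Omega_i\subset\Omega_i(\theta)$, we have $N\ge1$ on $\Omega_0\times E^\circ$, and so $\omega_0^f=0$.

The squared relative PCG error is the minimum of $\int|q|^2d\pi_n$ over $\deg q\le j$ with $q(0)=1$. If $j<s$, the limiting moment matrix of order $j+1$ is positive definite. The minimum then depends continuously on the moments and has a positive limit. If $j\ge s$, the polynomial $q(t)=\prod_{\omega_k^f>0}(1-t/k)$ shows that the minimum tends to zero.

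Finally, $n^{-d}\,\mathbb E\|G_nv\|_{A_n}^2=\|\widehat G_nJ_n\|_n^2\to\omega_0^f\int f\,dm=0$. Markov's inequality gives the last claim. ∎

We close with two results that delimit the phenomenon. The first shows that the GLT symbol alone cannot determine the law, because $T_n(f)$ and $T_n(f)+\varepsilon_nI$ have the same symbol.

**Theorem 5.6.** *Let $f\in L^1$ be positive a.e. on a closed set $E$ and zero a.e. elsewhere. Let $\varepsilon_n>0$ satisfy $\varepsilon_n\to0$ and $n^{-1}\log\varepsilon_n\to0$. Then, for the preconditioners built from $A_n=T_n(f)+\varepsilon_nI$,*
$$\{P_{\mathrm{BAS},n}^{-1}A_n\}_n\sim_\lambda\sum_{i=1}^\nu1_{\Omega_i}\ \text{ on }\Omega_0,\qquad\{P_{\mathrm{BMS},n}^{-1}A_n\}_n\sim_\lambda1 .$$

*Proof.* Put $w_n=\sqrt{f+\varepsilon_n}$, so that $A_n=T_n(w_n^2)$. Given $\eta>0$, choose a trigonometric polynomial $q$ with $\|1-q\sqrt f\|_E\le\eta$. Choose a compact set $K\subset O=\mathbb T\setminus E$ with $m(O\setminus K)\le\eta^2$. Take $\chi_n$ from P3, and let $r_n=q+\varepsilon_n^{-1/2}\chi_n$.

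The function $\varepsilon_n^{-1/2}w_n\chi_n$ equals $\chi_n$ on $O$. It tends to zero in $L^2(E)$, because $\varepsilon_n^{-1/2}e^{-c\delta n}\to0$. Hence $\|1-w_nr_n\|_{L^2(\mathbb T)}\le2\eta+o(1)$.

Let $W$ be one of $\Omega_0,\dots,\Omega_\nu$. For large $n$, the range of $Z_n=w_nr_nF_n(W)$ lies in $w_n\mathcal P_n(W^\delta)$, and $\|F_n(W)-Z_n\|_n\le2\eta+o(1)$. By (4.1) and (4.2),
$$\|\Pi_n^{f+\varepsilon_n}(W)-F_n(W)\|_n\to0 .$$
The proof of Theorem 5.1 now applies to the full sequence, with $\Lambda_i=\Omega_i\times\mathbb T$. ∎

The second result shows that Theorem 5.1 needs some assumption on the set $\{f>0\}$.

**Theorem 5.7.** *There is a nonzero continuous $f\ge0$ on the circle with the following property. For infinitely many even $n$, the block Jacobi preconditioned matrix of $T_n(f)$ with two equal blocks has at least $n/4$ eigenvalues in $[1/4,3/4]$.*

*Proof.* For a nonzero continuous $f\ge0$, write
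$$T_{2M}(f)=\begin{bmatrix}H&C^*\\C&H\end{bmatrix},\qquad X_M(f)=H^{-1/2}CH^{-1/2}.$$
The preconditioned eigenvalues are $1\pm\sigma$, where $\sigma$ runs over the singular values of $X_M(f)$. By Mirsky's inequality, the condition

$$\|X_M(f)-\tfrac12I\|_{\mathrm{HS}}^2<M/32 \tag{5.4}$$

forces at least $M/2$ singular values into $[1/4,3/4]$. For fixed $M$, this condition is open with respect to the uniform norm of $f$.

Choose even continuous functions $g_j\ge0$, $j\ge1$, with mean $1$, first Fourier coefficient $1/2$, and $m\{g_j>0\}<2^{-j}/128$. Convex combinations of narrow bumps on either side of $\pm\pi/3$ will do. Define
$$f^{(0)}=0,\qquad f^{(j)}(\theta)=f^{(j-1)}(\theta)+\delta_jg_j(M_j\theta).$$
We claim that, for any $\delta_j>0$, the function $f^{(j)}$ satisfies (5.4) at $M=M_j$ when $M_j$ is large enough.

Let $H'$ and $C'$ be the blocks of $T_{2M}(f^{(j-1)})$. Then $H=H'+\delta_jI$ and $C=C'+\frac12\delta_jI$. By positivity, $C'=H'^{1/2}ZH'^{1/2}$ with $\|Z\|\le1$. The matrix $Y=H'^{1/2}H^{-1/2}$ is a Hermitian contraction, and
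$$X_M(f^{(j)})-\tfrac12I=Y(Z-\tfrac12I)Y .$$
By Szegő's theorem,

$$\frac1M\|X_M(f^{(j)})-\tfrac12I\|_{\mathrm{HS}}^2\le\frac4M\operatorname{tr}Y^2\longrightarrow4\int\frac{f^{(j-1)}}{f^{(j-1)}+\delta_j}\,dm<\frac4{128},$$

which proves the claim.

Now choose $\delta_1,M_1,\delta_2,M_2,\dots$ in this order. The uniform norm of the $j$-th term does not depend on $M_j$. We can therefore take the $\delta_j$ so small that $f^{(j)}$ converges uniformly to a function satisfying (5.4) at every $M_j$. ∎

## 6 Examples

The values below come from closed formulas. No floating-point experiments are reported.

**Example 6.1 (The half-band prolate matrix).** Let $d=1$, $E=[-\pi/2,\pi/2]$ and $f=1_E$. The equilibrium density is $\rho(\theta)=\sqrt{1+\sec\theta}$. Integration gives $\Gamma(t)=1-t/2$ for $0\le t\le\sqrt2$, and

$$\Gamma(t)=\frac2\pi\arcsin\frac1{\sqrt{t^2-1}}-\frac t\pi\arcsin\frac1{t^2-1},\qquad t\ge\sqrt2 .$$

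Table 1 lists the masses given by (5.3). They are the same for every integrable $f$ that is positive a.e. on this arc and zero elsewhere.

| $\nu$ | $\omega_0$ | $\omega_1$ | $\omega_2$ | $\omega_3$ | $\omega_4$ |
|---|---|---|---|---|---|
| 2 | 0.2500 | 0.5000 | 0.2500 | | |
| 3 | 0.3333 | 0.3918 | 0.2163 | 0.0585 | |
| 4 | 0.3750 | 0.3377 | 0.2271 | 0.0326 | 0.0276 |

*Table 1: Limiting fractions of the block Jacobi preconditioned eigenvalues at each integer, for $\nu$ equal blocks.*

The pattern is already visible for $n=4$ and $\nu=2$. With $a=2/\pi$, the eigenvalues are $1\pm\lambda$, where $3(1-a^2)\lambda^2-2a\lambda-a^2=0$. They are approximately $0.048$, $0.761$, $1.239$ and $1.952$.

**Example 6.2 (Iteration counts).** For the same matrix and $\nu\ge2$ equal blocks, $\rho$ takes all values in $[\sqrt2,\infty)$. Where $\rho<2$, we have $N=1$ near the midpoints of the blocks. Where $k-1<\rho<k$ with $2\le k\le\nu$, we have $N=k$ near the midpoint of any $k$ consecutive blocks. Thus $s=\nu$ in Theorem 5.5.

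Consequently, for every sufficiently small fixed tolerance on the relative energy error, block Jacobi PCG takes exactly $\nu$ steps, with probability tending to one. For a symbol that is positive a.e. on the whole circle, the same theorem gives one step.

## 7 Conclusions

For Toeplitz symbols satisfying (H) and a fixed number of subdomains, the Schwarz projections commute asymptotically even when the symbol is not invertible. This forces the additive and multiplicative spectra to cluster at integers. For convex subdomains, the masses of the clusters are volumes determined by the enlarged subdomains $\Omega_i(\theta)$.

The results concern exact local solves. In the presence of a gap the blocks are exponentially ill-conditioned, and Theorem 5.6 shows that a subexponentially small shift already restores the usual law. Three questions remain open:

- the limit law for shifts $\varepsilon_n=e^{-\gamma n}$;
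- the convergence of the masses for nonconvex subdomains;
- the behavior of the restricted methods with three or more overlapping subdomains.
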